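\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{The sphere sum rule and radial fluctuations in the soft disk:
elementary proofs for the two-dimensional one-component plasma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
T\'ellez and Forrester found an exact second moment sum rule for the
two-dimensional one-component plasma on a sphere, and gave a formal derivation
of the $\OO(1)$ correction to the mean of a radial linear statistic in the soft
disk. We deduce both, for every coupling $\Gamma>0$, from integration by parts.
The sum rule follows in a few lines for every particle number $N$. In the soft
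disk, for fixed $\Gamma$ and a $C^3$ function of the radius with polynomial
growth, we prove the correction to the mean and the Gaussian fluctuation
formula with remainder $\OO(N^{-1/8}\log^2N)$. The proof is self-contained and
uses no expansion of the free energy. The sharper remainder $\OO(N^{-1/2})$
predicted for the mean is obtained only under an unproved hypothesis on the
density profile.
\end{abstract}

\noindent Key words: Coulomb gas; one-component plasma; sum rules; linear statistics.

\section{Introduction}

In the two-dimensional one-component plasma (2dOCP), $N$ equal charges repel
through the logarithmic potential in the presence of a uniform background of
the opposite sign. The temperature enters through the coupling $\Gamma>0$. On a
sphere of radius $R$, with the charges at $Rx_1,\dots,Rx_N$ and $|x_j|=1$, the
Boltzmann factor is proportional to $e^{-\Gamma U}$ with
\begin{equation}\label{Us}
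U=-\sum_{j<k}\log|x_j-x_k| .
\end{equation}
In the soft disk of unit radius the positions $z_j$ range over $\mathbb R^2$, and
\begin{equation}\label{Ud}
U=-\sum_{j<k}\log|z_j-z_k|+\frac N2\sum_j|z_j|^2 .
\end{equation}
In both geometries $\langle\,\cdot\,\rangle$ denotes the normalised average.

T\'ellez and Forrester \cite{TF} obtained one principal formula for each of
these systems. For the sphere, let
$\rho_{(2)}^T(\theta)=\rho_{(2)}(\theta)-(N/4\pi R^2)^2$ be the truncated pair
correlation at angular separation $\theta$. They proved that for all $N$ and
all $\Gamma>0$,
\begin{equation}\label{sumrule}
\int\Big(2R\sin\frac\theta2\Big)^2\rho_{(2)}^T(\theta)\,dS
=-\frac1\pi\,\frac{N}{2+(N-1)\Gamma/2}.
\end{equation}
This is a finite $N$ form of the Stillinger--Lovett sum rule. Their proof pins
a particle, projects stereographically, and differentiates a partition function
with respect to $R$ in two ways. We use the same conformal symmetry directly on
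the sphere, where none of these steps is needed.

The soft disk formula concerns radial linear statistics. Let
$g\in C^3[0,\infty)$ be real, with $|g(r)|\le C(1+r)^m$ for some positive
integer $m$. This includes all the powers $r,r^2,r^3,\dots$ considered in
\cite{TF}. Put
\[
Y=\sum_{j=1}^Ng(|z_j|)-2N\int_0^1rg(r)\,dr,\qquad
b=\frac1\Gamma\Big(1-\frac\Gamma4\Big)g'(1),\qquad
\sigma^2=\frac1\Gamma\int_0^1rg'(r)^2\,dr .
\]
We will prove that for every fixed $\Gamma>0$, as $N\to\infty$,
\begin{align}
\langle Y\rangle&=b+\OO(N^{-1/8}\log^2N),\label{mean}\\
\langle e^{ikY}\rangle&=e^{ikb-k^2\sigma^2/2}
+\OO\big((|k|+k^2)N^{-1/8}\log^2N\big),\label{clt}
\end{align}
uniformly in real $k$. In \cite{TF}, (\ref{mean}) is stated with the smaller
remainder $\OO(N^{-1/2})$. The derivation there is formal, as it presumes that
the density departs from the background only in a microscopic layer at the
edge. We make no such assumption, and \emph{we do not prove that smaller
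remainder}. Section~\ref{rem} records a hypothesis under which it holds.

The Gaussian law was predicted, and derived at $\Gamma=2$, by Forrester
\cite{Fo}. General test functions at $\Gamma=2$ are treated in \cite{RV,AHM},
and the correction to the mean also appears in the formal expansion of
Zabrodin and Wiegmann \cite{ZW}. For general $\Gamma$ the first proofs are due
to Lebl\'e and Serfaty \cite{LS} and, for test functions supported in the bulk,
to Bauerschmidt, Bourgade, Nikula and Yau \cite{BBNY}; see also
\cite{Se,Lec}. The closest to our setting is \cite{LS}, which allows smooth
compactly supported test functions that meet the edge, and gives the limits in
(\ref{mean}) and (\ref{clt}) with remainder $\mathrm o(1)$. These works cover
general confining potentials and non-radial test functions, which we do not.

The difficulty at general $\Gamma$ is a term quadratic in the electric field,
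called the anisotropy in \cite{LS}. In \cite{LS,BBNY,Se} it is shown to be small
by comparison with an expansion of the free energy for a non-uniform
background. That expansion rests on a screening construction or on
approximation by a Yukawa gas. Here all of this is replaced by two
observations. First, the maximum principle bounds the electrostatic potential
by $\OO(\log N)$ throughout the plane, with high probability. Second, an
anisotropic field would allow the energy to be lowered by turning the particles
in a small ellipse. This move preserves volume, so it can seldom lower the
energy by much.

Several ingredients are borrowed. The subharmonicity estimate which starts
Section~\ref{pot}, and the localisation of the particles, are versions of the
weighted Lagrange polynomial arguments of Ameur \cite{Am} and Ameur and Romero
\cite{AR}. Related uses of the maximum principle, and of Jensen's inequality
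for randomly displaced charges, are found in Thoma \cite{Th} and the works
cited there. Sharp asymptotics for the maximum of the potential in the bulk
were obtained by deeper methods in \cite{LLZ,Pe}. Smearing of charges goes back
to Onsager, and its use together with the stress tensor is as in \cite{LS}. The
differential equation for the characteristic function is used in \cite{LZ,BL}.
We have not seen elsewhere the ellipse argument, or the use of a two-sided
bound on the potential in place of screening.

Section~\ref{prelim} collects some classical identities. The sum rule
(\ref{sumrule}) is proved in Section~\ref{sphere}. Section~\ref{disk}, which
does not depend on it, proves (\ref{mean}) and (\ref{clt}).

\section{Preliminary material}\label{prelim}

\subsection{Integration by parts}

Let $v$ be a compactly supported $C^1$ vector field on the plane or on the unit
sphere, and write $\D=\sum_jv(z_j)\cdot\nabla_j$. Let $F$ be bounded, and $C^1$
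with bounded gradient in each $z_j$ near the support of $v$. The divergence
theorem, applied to $Fe^{-\Gamma U}v(z_j)$ and summed over $j$, gives the Ward
identity
\begin{equation}\label{ward}
\Big\langle F\,\Big(\Gamma\,\D U-\sum_j\dv v(z_j)\Big)\Big\rangle=\langle\D F\rangle .
\end{equation}
Coincident points contribute nothing, because the flux through a circle of
radius $\epsilon$ about another particle is $\OO(\epsilon^{1+\Gamma})$.

\subsection{Electrostatics in the plane}

For a signed measure $\tau$ with bounded density and compact support, set
\[
h_\tau(z)=\int\log|z-w|\,d\tau(w),\qquad \E(\tau)=-\frac12\int h_\tau\,d\tau ,
\]
so that $\Delta h_\tau=2\pi\tau$. If $\tau$ has total mass zero, then $h_\tau$
is harmonic at infinity and vanishes there. In that case
\begin{equation}\label{thomson}
4\pi\E(\tau)=\int|\nabla h_\tau|^2\le\int|\vec F|^2
\qquad\text{whenever }\vec F\in L^2,\quad\dv\vec F=2\pi\tau ,
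\end{equation}
since $\vec F-\nabla h_\tau$ is divergence free and hence orthogonal to
$\nabla h_\tau$. This is Thomson's principle.

Let $\mu$ be the uniform probability measure on the closed unit disk $D$, and
write $r=|z|$. By Newton's theorem $h_\mu=(r^2-1)/2-\zeta$, where $\zeta=0$ on
$D$ and
\begin{equation}\label{zeta}
\zeta(z)=\frac{r^2-1}2-\log r\ge\frac{(r-1)^2}2\qquad(r\ge1).
\end{equation}
If $\tau_1,\dots,\tau_N$ are probability measures with bounded densities and
compact supports, expanding the quadratic form $\E$ shows that (\ref{Ud})
satisfies
\begin{equation}\label{split}
\int U\,d\tau_1\cdots d\tau_N
=\E\Big(\sum_j\tau_j-N\mu\Big)-\sum_j\E(\tau_j)+N\sum_j\int\zeta\,d\tau_j+c_N,
\end{equation}
where $c_N$ depends on $N$ only.

\section{Second moment of the correlation function on the sphere}\label{sphere}

Let $P=\sum_jx_j$ be the dipole moment. For a unit vector $e$, take
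$v(x)=e-(e\cdot x)x$. On the unit sphere
\[
\dv v=-2\,e\cdot x,\qquad
\frac{(v(x)-v(y))\cdot(x-y)}{|x-y|^2}=-\frac{e\cdot(x+y)}2,
\]
the second equality because $x\cdot(x-y)=-y\cdot(x-y)=|x-y|^2/2$. Hence
(\ref{Us}) has $\D U=\frac12(N-1)\,e\cdot P$, and (\ref{ward}) with
$F=e\cdot P$ reads
\[
\big(2+(N-1)\Gamma/2\big)\,\big\langle(e\cdot P)^2\big\rangle
=\Big\langle\sum_j\big(1-(e\cdot x_j)^2\big)\Big\rangle .
\]
Summing over three orthogonal choices of $e$ gives
\begin{equation}\label{dipole}
\langle|P|^2\rangle=\frac{2N}{2+(N-1)\Gamma/2}.
\end{equation}
By rotational invariance, the left side of (\ref{sumrule}) equals
\[
\frac1{4\pi}\Big(\Big\langle\sum_{j,k}|x_j-x_k|^2\Big\rangle-2N^2\Big)
=-\frac{\langle|P|^2\rangle}{2\pi},
\]
so (\ref{sumrule}) is proved.

\section{Fluctuation of radial linear statistics}\label{disk}

From now on $U$ is given by (\ref{Ud}), $N$ is large, and all constants depend
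only on $\Gamma$ and $g$. We write
\[
L=\log N,\qquad \ell=N^{-1/8},\qquad \delta=N^{-m-5},\qquad \eta=\delta^2 .
\]
Let $\lambda_j$ be the uniform probability measure on the closed disk $B_j$ of
radius $\eta$ about $z_j$, and put
\[
u_j=h_{\lambda_j},\qquad \nu=\sum_j\lambda_j-N\mu,\qquad h=h_\nu .
\]
Outside $B_j$ we have $u_j=\log|z-z_j|$. On $B_j$ we have
$u_j=\log\eta+\OO(1)$ and $\nabla u_j=(z-z_j)/\eta^2$. The field $\nabla h$ is
Lipschitz, which justifies the integrations by parts below.

\subsection{A uniform bound on the potential}\label{pot}

Let $p_j(z)\propto e^{-\Gamma N|z|^2/2}\prod_{k\ne j}|z-z_k|^\Gamma$ be the
conditional density of $z_j$ given the other particles. For any point $a$, the
function $p_j(z)e^{\Gamma N|z-a|^2/2}$ is the exponential of a subharmonic
function, and so is subharmonic. Its value at $a$ is therefore at most its
average against the Gaussian density proportional to $e^{-\Gamma N|z-a|^2/2}$.
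That is,
\begin{equation}\label{pj}
p_j(a)\le\frac{\Gamma N}{2\pi}.
\end{equation}
Let $\Omega$ be the event that $|z_j-z_k|\ge\delta$ for all $j\ne k$, and
$p_j(z_j)\ge\delta e^{-|z_j|}$ for all $j$. Conditioning on all particles but
one, and using (\ref{pj}) and $\int e^{-|z|}=2\pi$, we get
\begin{equation}\label{bad}
\Pr(\Omega^c)=\OO(N^3\delta^2+N\delta)=\OO(N^{-m-4}).
\end{equation}
We claim that on $\Omega$,
\begin{equation}\label{sup}
\sup_{\mathbb R^2}|h|\le CL,\qquad \max_j|z_j|\le1+C\sqrt{L/N}.
\end{equation}

On $\Omega$, (\ref{pj}) gives $\log p_j(z)\le\log p_j(z_j)+C(L+|z_j|)$ for every
$z$. Average this over the disk of radius $\eta$ about $z$. In terms of
\[
V_j:=\sum_{k\ne j}u_k-\frac N2(r^2-1)=h-u_j-N\zeta ,
\]
the result is $V_j(z)\le V_j(z_j)+C(L+|z_j|)$. On $D$ we have $\zeta=0$ and
$u_j\le\log(2+|z_j|)$. On $B_j$ we have $u_j=\OO(L)$, and $h-u_j$ varies by only
$\OO(N\eta/\delta)=\OO(1)$. Hence
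\begin{equation}\label{osc}
h(z)\le h(w)-N\zeta(z_j)+C(L+|z_j|)\qquad(z\in D,\ w\in B_j).
\end{equation}

Regard $h$ as a continuous function on the Riemann sphere. It is subharmonic
off $D$, so it attains its maximum in $D$. It is superharmonic off the disks
$B_j$, so it attains its minimum in one of them. Taking $z$ in (\ref{osc}) to be
a maximum point gives $N\zeta(z_j)\le C(L+|z_j|)$. By (\ref{zeta}) this forces
$|z_j|\le2$, and then the second bound in (\ref{sup}). Taking also $w$ to be a
minimum point gives $\max h-\min h\le CL$. Since $h(\infty)=0$, the first bound
follows.

\subsection{Local particle numbers and field energy}

For a bounded Borel set $K$, let $n(K)$ be the number of disks $B_j$ which meet
it, let $K^+$ be its $3\ell^3$-neighbourhood, and let $|K|$ be its area. Then on
$\Omega$,
\begin{equation}\label{local}
n(K)+\frac1L\int_K|\nabla h|^2\le CN\big(|K^+\cap D|+\ell\,|K^+|\big).
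\end{equation}
To see this, mollify an indicator function to get $0\le\phi\le1$, supported in
$K^+$ and equal to $1$ within distance $\ell^3$ of $K$, with
$|\Delta\phi|\le C\ell^{-6}=CN\ell^2$. Integration by parts gives
\[
\int\phi\,d\nu=\frac1{2\pi}\int h\,\Delta\phi,\qquad
\int\phi\,|\nabla h|^2=\frac12\int h^2\Delta\phi-2\pi\int\phi h\,d\nu .
\]
By (\ref{sup}) and $L\ell\le C$, the first identity bounds
$\int\phi\,d(\nu+2N\mu)$ by the right side of (\ref{local}). This integral
dominates both $n(K)$ and $\int\phi\,d|\nu|$. The second identity and
(\ref{sup}) then bound the field energy.

\subsection{Turning the particles in an ellipse}\label{ell}

Let $A$ be one of the four matrices
$\pm\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$,
$\pm\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and let $J$ be
the rotation by $\pi/2$. Put $M=A+2J$ and
\[
Q(z)=\det(z,Mz)=2|z|^2+Jz\cdot Az,\qquad\text{so that}\quad |z|^2\le Q(z)\le3|z|^2 .
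\]
As $M$ is traceless, the maps $e^{tM}$ preserve area. They commute with $M$, so
they also preserve $Q$. The map $T=e^{\ell M}$ satisfies
\begin{equation}\label{T}
|Tz|^2=|z|^2+2\ell\,z\cdot Az+\OO(\ell^2|z|^2).
\end{equation}
Define an ellipse and a thin shell around it by
\[
E=\{Q\le\ell^2\},\qquad S=\{\ell^2<Q\le\ell^2+\ell^4\}.
\]
The shell has width $\OO(\ell^3)$, so $|E^+|=\OO(\ell^2)$ and
$|S^+|=\OO(\ell^4)$. With $x_\pm=\max(\pm x,0)$, we will show that uniformly for
$|a|\le1-3\ell$,
\begin{equation}\label{iso}
\Big\langle\one_\Omega\Big(\int_{a+E}\nabla h\cdot A\nabla h\Big)_-\Big\rangle
\le CL^2N\ell^3 .
\end{equation}
In the rest of this subsection positions are measured from $a$. Note that
$E\cup S$ then lies in the background disk $D$.

\paragraph{The move.}
Choose a smooth non-increasing function $\vartheta$, equal to $1$ up to $\ell^2$
and to $0$ from $\ell^2+\ell^4$ on, with $|\vartheta'|\le C\ell^{-4}$ and
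$|\vartheta''|\le C\ell^{-8}$. Then $\chi=\vartheta\circ Q$ is invariant under
$T$, with $|\nabla\chi|\le C\ell^{-3}$ and $|\Delta\chi|\le C\ell^{-6}$.

Move the particles independently as follows. Shift $z_j$ by a vector uniformly
distributed in the disk of radius $\eta$. Then draw an independent threshold
$t_j$ with $\Pr(t_j>s)=\vartheta(s)$, and apply $T$ if the shifted point lies in
$\{Q<t_j\}$. Identifying measures with their densities, the final position has
law
\[
\lambda_j'=(1-\chi)\lambda_j+(\chi\lambda_j)\circ T^{-1}.
\]
Let $\bar U=\int U\,d\lambda_1'\cdots d\lambda_N'$ be the mean energy after the
move, a function of the initial configuration. For fixed shifts and thresholds
the move is a bijection of $\mathbb R^{2N}$ which preserves volume. Jensen's
inequality therefore gives $\int e^{-\Gamma\bar U}\le\int e^{-\Gamma U}$, that
is, $\langle e^{\Gamma(U-\bar U)}\rangle\le1$. In particular
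\begin{equation}\label{jensen}
\langle(U-\bar U)_+\rangle\le1/\Gamma .
\end{equation}

We now estimate $\bar U-U$ on $\Omega$. The disks $B_j$ are disjoint, so
$\int U\,d\lambda_1\cdots d\lambda_N=U+N^2\eta^2/4$ by Newton's theorem. Also
$\lambda_j'=\lambda_j$ off $D$. Thus (\ref{split}) gives
\begin{equation}\label{change}
\bar U-U=\E(\nu')-\E(\nu)+\sum_j\big(\E(\lambda_j)-\E(\lambda_j')\big)+\OO(1),
\end{equation}
where $\nu'=\sum_j\lambda_j'-N\mu$. Because $\chi\mu$ is invariant under $T$, we
have $\nu'=(1-\chi)\nu+(\chi\nu)\circ T^{-1}$.

\paragraph{The self-energies.}
By (\ref{local}), only $\OO(N\ell^4)$ of the disks $B_j$ meet $S$. Each
contributes at most $CL$ to the sum in (\ref{change}), since
$\E(\lambda_j)\le CL$, and $\E(\lambda_j')\ge0$ as the support of $\lambda_j'$
has diameter less than $1$. Each of the $\OO(N\ell^2)$ disks inside $E$
contributes
\[
\frac12\iint\log\frac{|T(z-w)|}{|z-w|}\,d\lambda_j(z)\,d\lambda_j(w)=\OO(\ell^2).
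\]
Here the linear term from (\ref{T}) averages to zero, because $A$ is traceless
and $z-w$ has uniformly distributed direction. The other disks are unchanged.
So the sum is at most $CLN\ell^4$.

\paragraph{The field energy.}
We exhibit a field with divergence $2\pi\nu'$. Put
$\vec G=\chi\nabla h-h\nabla\chi$ and $f=h\,\Delta\chi$, so that
$2\pi\chi\nu=\dv\vec G+f$, and define
\[
\vec F(z)=\nabla h(z)-\vec G(z)+T\vec G(T^{-1}z)-Mz\int_0^\ell f(e^{-tM}z)\,dt .
\]
The third term has divergence $(\dv\vec G)\circ T^{-1}$. Since $M$ is traceless,
$\dv\big(f(e^{-tM}z)Mz\big)=-\partial_tf(e^{-tM}z)$, so the last term, with its
sign, has divergence $f\circ T^{-1}-f$. Hence $\dv\vec F=2\pi\nu'$.

Outside $E\cup S$ we have $\vec F=\nabla h$, and on $E$ we have
$\vec F=(T\nabla h)\circ T^{-1}$. On $S$, by (\ref{sup}),
\[
|\vec F|\le C\big(|\nabla h|+|\nabla h|\circ T^{-1}+L\ell^{-4}\big).
\]
As $\ell^{-8}=N$, (\ref{local}) gives $\int_S|\vec F|^2\le CL^2N\ell^4$. It also
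gives $\int_E|\nabla h|^2\le CLN\ell^2$. By (\ref{thomson}) and (\ref{T}),
\[
4\pi\big(\E(\nu')-\E(\nu)\big)\le\int\big(|\vec F|^2-|\nabla h|^2\big)
\le2\ell\int_E\nabla h\cdot A\nabla h+CL^2N\ell^4 .
\]

Substituting both estimates in (\ref{change}), we find that on $\Omega$
\[
-\frac{\ell}{2\pi}\int_E\nabla h\cdot A\nabla h\le U-\bar U+CL^2N\ell^4 .
\]
Together with (\ref{jensen}) this proves (\ref{iso}).

\subsection{Smallness of the anisotropy}

Let $\Sigma(z)$ be a deterministic $C^1$ field of symmetric traceless matrices,
supported in $r\le3$, with $|\Sigma|\le C(r+\ell)^{-1}$ and
$|\nabla\Sigma|\le C(r+\ell)^{-2}$. (The growth at the origin is permitted so as
to cover $g'(0)\ne0$.) Averaging (\ref{iso}) over the centre $a$ will show that
\begin{equation}\label{aniso}
\Big\langle\one_\Omega\Big|\int\nabla h\cdot\Sigma\nabla h\Big|\Big\rangle\le CL^2N\ell .
\end{equation}

Since $\Sigma$ may be replaced by $-\Sigma$, it suffices to bound the negative
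part of the integral. By splitting the two independent entries of $\Sigma$ into
positive and negative parts, we reduce to $\Sigma=\phi A$. Here $A$ is as in
Section~\ref{ell}, and $\phi\ge0$ is Lipschitz and obeys the same bounds as
$\Sigma$. Put
\[
\tilde\phi(z)=\frac1{|E|}\int_{|a|\le1-3\ell}\phi(a)\,\one_{a+E}(z)\,da .
\]
As $|E|\ge\ell^2$ and $\int\phi\le C$, (\ref{iso}) gives the required bound with
$\tilde\phi$ in place of $\phi$.

It remains to bound $\int|\phi-\tilde\phi|\,|\nabla h|^2$ on $\Omega$. On the
annulus $1-4\ell\le r\le3$ both functions are bounded, and (\ref{local}) gives a
contribution $\OO(LN\ell)$. For $r\le1-4\ell$, the value $\tilde\phi(z)$ is an
average of $\phi$ within distance $\ell$ of $z$, so
$|\phi-\tilde\phi|\le C\ell(r+\ell)^{-2}$. By (\ref{local}), each of the $\OO(L)$
dyadic regions $2^i\ell\le r+\ell<2^{i+1}\ell$ then contributes $\OO(LN\ell)$.
This proves (\ref{aniso}).

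\subsection{The mean and the Gaussian law}

Take a smooth cutoff $0\le\psi\le1$, supported in $[\ell,3]$ and equal to $1$ on
$[2\ell,2]$, with $|\psi^{(i)}(r)|\le C(r+\ell)^{-i}$ for $i=1,2$. We apply
(\ref{ward}) with
\[
v(z)=\frac12\,\psi(r)g'(r)\,\frac zr .
\]
Its derivatives of order $i\le2$ are $\OO((r+\ell)^{-i})$. The quantity
\[
\D U=-\sum_{j<k}\frac{(v(z_j)-v(z_k))\cdot(z_j-z_k)}{|z_j-z_k|^2}+N\sum_jz_j\cdot v(z_j)
\]
is thus $\OO(N^2/\ell)$ everywhere. On $\Omega$ it changes by
$\OO(N^2\eta/(\ell\delta))=\OO(1)$ when each $z_j$ is moved within $B_j$. We may
therefore replace it by its average against $\lambda_1\times\dots\times\lambda_N$,
which is $\sum_j\int v\cdot\nabla(u_j-h+N\zeta)\,d\lambda_j$. Writing
$\sum_j\lambda_j=\nu+N\mu$, we obtain on $\Omega$
\begin{equation}\label{three}
\D U=\sum_j\int v\cdot\nabla u_j\,d\lambda_j-\int v\cdot\nabla h\,d\nu
+N\Big[\int v\cdot\nabla\zeta\,d\nu-\int v\cdot\nabla h\,d\mu\Big]+\OO(1).
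\end{equation}
We evaluate the three terms in turn.

Since $\nabla u_j=(z-z_j)/\eta^2$ on $B_j$, Taylor expansion of $v$ shows that
the first term is
\[
\frac14\sum_j\dv v(z_j)+\OO(N\eta\ell^{-2}).
\]
This self-interaction is the origin of the $\Gamma/4$ in $b$.

In the second term put $2\pi\nu=\Delta h$ and integrate by parts. The result is
\[
\frac1{2\pi}\int\nabla h\cdot\Sigma\nabla h ,
\]
where $\Sigma$ is the symmetric traceless part of the Jacobian matrix of $v$.
The estimate (\ref{aniso}) applies to it.

The square bracket in (\ref{three}) is $Y+\OO(\ell L)$. Indeed, let $\bar h(t)$
be the mean of $h$ on the circle $r=t$. Gauss's law says
$t\bar h'(t)=\nu(\{r\le t\})$, and so
\[
-\int v\cdot\nabla h\,d\mu=-\int_0^1\psi(t)g'(t)\,t\bar h'(t)\,dt
=\int_D\big(g(r)-g(1)\big)\,d\nu+\OO(\ell L).
\]
The error comes from replacing $\psi$ by $1$. It equals
$-\int_0^{2\ell}(t(1-\psi)g')'\,\bar h\,dt$, which is $\OO(\ell L)$ by
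(\ref{sup}). For $1\le r\le2$,
\[
v\cdot\nabla\zeta=\tfrac12g'(r)(r-1/r)=g(r)-g(1)+\OO((r-1)^2).
\]
Outside $D$ the measure $\nu$ is positive. It is supported where
$(r-1)^2\le CL/N$ by (\ref{sup}), and has mass $\OO(N\ell)$ by (\ref{local}).
Since $\nu$ has total mass zero, the bracket is
$\int g(r)\,d\nu+\OO(\ell L)=Y+\OO(\ell L)$, as claimed.

Next let $\phi$ be either $\dv v$ or $\frac12\psi g'^2$, noting that
$\D Y=\sum_j\frac12(\psi g'^2)(|z_j|)$. In both cases
$\|\nabla\phi\|_{L^2}\le C/\ell$. So on $\Omega$, by the Cauchy--Schwarz
inequality and (\ref{local}),
\[
\sum_j\phi(z_j)-N\int\phi\,d\mu=-\frac1{2\pi}\int\nabla\phi\cdot\nabla h+\OO(1)
=\OO(\ell^{-1}\sqrt{NL})=\OO(N\ell).
\]
The respective values of $\int\phi\,d\mu$ are $g'(1)$ and
$\Gamma\sigma^2+\OO(\ell^2)$. Collecting these evaluations, we have
\begin{equation}\label{stein}
\frac{\Gamma\,\D U-\sum_j\dv v(z_j)}{\Gamma N}=Y-b+\epsilon_1,\qquad
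\frac{\D Y}{\Gamma N}=\sigma^2+\epsilon_2,
\end{equation}
with $\langle\one_\Omega(|\epsilon_1|+|\epsilon_2|)\rangle\le C\ell L^2$.

The complement of $\Omega$ is negligible. By scaling,
$\frac12\Gamma N\sum_j|z_j|^2$ has the gamma distribution with shape parameter
$N+\Gamma N(N-1)/4$. The growth condition on $g$ then gives
$\langle Y^2\rangle=\OO(N^{m+2})$. The left sides in (\ref{stein}) are
$\OO(N/\ell)$ everywhere. So (\ref{bad}) and the Cauchy--Schwarz inequality give
$\langle\one_{\Omega^c}(|\epsilon_1|+|\epsilon_2|)\rangle=\OO(1/N)$.

Finally take $F=e^{ik(Y-b)}$ in (\ref{ward}), and put
$\varphi(k)=\langle F\rangle$. By (\ref{stein}),
\begin{equation}\label{ode}
\big\langle(Y-b)\,e^{ik(Y-b)}\big\rangle=ik\sigma^2\varphi(k)+\OO\big((1+|k|)\ell L^2\big).
\end{equation}
At $k=0$ this is (\ref{mean}). For general $k$ it says that
$\varphi'+k\sigma^2\varphi=\OO((1+|k|)\ell L^2)$. Multiplying by
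$e^{k^2\sigma^2/2}$ and integrating from $\varphi(0)=1$ gives (\ref{clt}).

\subsection{The predicted remainder}\label{rem}

The gamma distribution above shows that $\langle Y\rangle=b$ exactly for
$g(r)=r^2$, as noted in \cite{TF}. The same is trivially true for constants. For
general $g$, subtracting $g(1)+\frac12g'(1)(r^2-1)$ therefore gives
\begin{equation}\label{edge}
|\langle Y\rangle-b|\le C\int_{\mathbb R^2}(r-1)^2(1+r)^m
\Big|\rho_{(1)}(z)-\frac N\pi\one_D(z)\Big|\,dz ,
\end{equation}
where $\rho_{(1)}$ is the one-particle density. The picture underlying
\cite{TF} is that the difference of densities has size $N$ in a layer of width
$N^{-1/2}$, and is negligible elsewhere. If one accordingly assumes that the
integral in (\ref{edge}) is $\OO(N^{-1/2})$, the remainder stated in \cite{TF}
follows. We have not proved this hypothesis, and it is used nowhere else.

\section{Conclusion}

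Both formulas of \cite{TF} come from the identity (\ref{ward}). On the sphere
the vector field is conformal, so the identity closes and gives (\ref{sumrule})
exactly. In the soft disk a general radial statistic requires a field which is
not conformal, and the identity acquires the anisotropy term. That term is
small because a move which preserves volume can seldom lower the energy by
much. This yields the correction to the mean and the Gaussian law at every
fixed coupling, for $C^3$ functions of the radius with polynomial growth, with
remainder $\OO(N^{-1/8}\log^2N)$. Whether the remainder in the mean is
$\OO(N^{-1/2})$ at every coupling is not settled here.

\end{document}
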